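# How Much History Is Ignorable? Undecidability with Three Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge addition algorithm of Milch and Koller deletes observations from a multi-agent influence diagram while keeping a Nash equilibrium. On their Road example, it leaves each agent looking only one step into the past, however long the road is. We ask when a diagram built by repeating one time slice allows such a bounded look-back. We study *forecasting* diagrams, in which agents have perfect recall, actions are hidden and do not affect chance variables, and each utility term involves at most one of its owner's decisions. With three agents and binary variables the question is undecidable, and a finite look-back has no computable bound. A better reduction method cannot avoid this. When the look-back in our examples is unbounded, there are parameters for which every exact equilibrium needs exponentially large tables, and time-invariant parameters for which every exact equilibrium needs linearly many bits of memory. For forecasting diagrams with at most two agents, we show that the question is decidable.

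## 1 Introduction

When a game lasts many periods, the agents' observations pile up, and a table listing an action for each history grows exponentially with the horizon. One hopes that most of the history can be discarded. For games written as multi-agent influence diagrams (MAIDs) (Koller and Milch, 2003), an algorithm of (Milch and Koller, 2008) discards observations by examining the graph alone. Their main illustration is the Road example, in which one small graph is repeated for each row of plots along a road. The algorithm deletes every observation more than one row old, so the tables have linear total size.

In this paper, we ask how far that example can be generalized. Given the repeated slice, or *template*, can we tell whether the agents need only a bounded part of the past? If so, how large can that part be? The answer depends on the number of agents, for a reason that a small example makes visible.

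**Example 1.1** (The Three Bookmakers). *There are hidden coins $h_0,h_1,\dots$ and tips $s_0,s_1,\dots$, where $s_i$ depends on $h_i$ and $h_{i+1}$. The tips are dealt in rotation to three bookmakers. They place secret bets in turn, each trying to match the previous bet. Suppose the first bet follows $s_0$. Then the second bookmaker needs only $s_1$, and the third needs only $s_2$. On his next turn the first bookmaker needs $s_3$, and can ignore $s_0$. So the useful observation travels along the sequence. If the tips were dealt to two bookmakers, the first would have to weigh both $s_0$ and $s_2$ on his second turn. The useful observations would spread without ever leaving $s_0$ behind.*

We use such a traveling observation to carry out an arbitrary computation. Call the greatest age of an observation retained by the algorithm, over all horizons, the *depth* of the template. Our results concern forecasting templates (Definition 2.2), which have perfect recall, hidden actions, and separate payoffs for each decision.

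- With three agents, finiteness of the depth is undecidable, and finite depths have no computable bound. Whether the number of retained observations per decision is bounded is $\Sigma^0_2$-complete (Theorems 5.4 and 5.5).
- On our examples the algorithm cannot be improved. For suitable parameters, every exact Nash equilibrium uses every retained edge. When the depth is infinite, there are time-invariant parameters for which no encoding of the history in boundedly many bits supports an exact equilibrium at all horizons (Propositions 5.2 and 5.3).
- With at most two agents, finiteness of the depth is decidable. If the depth is finite, all but finitely many retained observations have age polynomial in the number of node types and the longest delay of the template (Theorem 6.1).

The closest earlier work treats either one finite diagram or a repeated graph without decisions. For one agent with sufficient recall, the reduction of (Lauritzen and Nilsson, 2001) is complete for observations of chance variables (van Merwijk *et al.*, 2022). For dynamic Bayesian networks, temporal properties of d-separation within a slice are decidable in polynomial space (Aghamov *et al.*, 2025). Conditions under which a summary of history supports an equilibrium appear in (Maskin and Tirole, 2001; Tang *et al.*, 2024), and the regress of forecasts about forecasts is the subject of (Townsend, 1983). Planning and synthesis under partial observation have well-known undecidable cases (Pnueli and Rosner, 1990; Madani *et al.*, 2003). There the computation is encoded in a logical specification or in numerical parameters, whereas our input is only a graph.

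The construction borrows several ideas. Behavior that propagates along a chain of beliefs is familiar from (Rubinstein, 1989). Bouncing signals are a standard way to mark out times in cellular automata (Mazoyer and Terrier, 1999). Aghamov *et al.* use paths through the initial slice to test the time modulo a constant. Our model of computation is that of (Conway, 1987).

## 2 Repeated Multi-Agent Influence Diagrams

A *MAID skeleton* is a directed acyclic graph of chance, decision and utility nodes. Chance and decision nodes have finite domains, and utility nodes are leaves. Each decision and utility node belongs to an agent. The parents of a decision are its observations, and the edges from them are *information edges*.

A *parameterization* gives each chance node a distribution conditional on its parents, and makes each utility node a real function of its parents. A *decision rule* consists of a subset of the decision's parents, which it is said to *consider*, and a table giving a distribution over actions for each of their joint values. Each agent chooses his rules to maximize the expected sum of his utility nodes. Throughout, *equilibrium* means exact Nash equilibrium.

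**Definition 2.1.** *A* template *has finitely many node types, each labeled as chance, decision or utility, with an owner and a domain where appropriate. Type $u$ has a copy $u_t$ in each slice $t\ge0$. There are finitely many rules $(u,v,\delta)$ with $\delta\ge0$, each generating the edges $u_t\to v_{t+\delta}$. If $v$ is a decision type, the rule may be* persistent*, and then generates $u_t\to v_{t'}$ for all $t'\ge t+\delta$. There are also finitely many* initial nodes*. These are parentless chance nodes whose children are chance or utility nodes of slice 0.*

We count initial nodes as part of slice 0, and write $t(X)$ for the slice of $X$. The resulting infinite graph $\mathcal G$ must be acyclic, with utility nodes as leaves. The skeleton $\mathcal G_n$ for *horizon* $n$ consists of slices $0,\dots,n$. A parameterization is *stationary* if it is the same in all slices after slice 0.

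**Definition 2.2.** *A* forecasting template *satisfies three conditions.*

1. *Each agent's decisions are linearly ordered, and each of them observes his earlier decisions and their parents.*
2. *Every child of a decision is a utility node or a decision of the same agent.*
3. *Each utility node has at most one parent among its owner's decisions.*

We say that a decision $D$ *forecasts* a node $Y\ne D$ if both are parents of a utility node belonging to $D$'s owner. Thus $Y$ is a chance node or another agent's decision. We write $\mathit{Obs}(D)$ for the set of chance parents of $D$ in $\mathcal G$.

## 3 Reductions and Depth

A parent $X$ of $D$ is *requisite* if, given $D$ and its other parents, $X$ is d-connected to a utility node that descends from $D$ and belongs to $D$'s owner. The edge addition algorithm first deletes all information edges. It then repeatedly takes a decision, restores all its parents provisionally, and permanently adds those that are requisite. It stops when no decision gains a parent.

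We write $\mathcal G_n^{\min}$ for its output. Under perfect recall, every equilibrium of this reduced MAID is an equilibrium of the original (Milch and Koller, 2008, Theorem 5.3).

**Definition 3.1.** *The* lag *of a pair $(D,X)$, or of an edge $X\to D$, is $t(D)-t(X)$. The* depth *of a template is the supremum of the lags of information edges in the graphs $\mathcal G_n^{\min}$. Its* width *is the supremum of the number of parents of a decision in these graphs.*

Finite depth implies finite width, and finite width gives tables of total size $O(n)$.

For forecasting templates, the output has a simple description. A *$D$-walk* is a walk among chance nodes, along edges in either direction and possibly with repetitions, such that:

- an interior node is a collider on the walk exactly when it is in $\mathit{Obs}(D)$;
- the first node is outside $\mathit{Obs}(D)$, unless the walk has length zero.

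Let $\pi_D(Y)$ be the set of nodes of $\mathit{Obs}(D)$ reached by $D$-walks from $Y$.

**Definition 3.2.** *A* derivation *is a sequence $(D_1,X_1),\dots,(D_r,X_r)$ such that $D_1$ forecasts some chance node $X_0$, each $D_{j+1}$ forecasts $D_j$, and $X_j\in\pi_{D_j}(X_{j-1})$ for all $j\ge1$.*

**Lemma 3.3.** *In a forecasting template, $X\to D$ is an information edge of $\mathcal G_n^{\min}$ if and only if some derivation in $\mathcal G_n$ ends with $(D,X)$.*

*Proof.* We use the Bayes-ball characterization of (Shachter, 1998). The requisite parents of $D$ are those reached from the relevant utility nodes by walks whose colliders are observed and whose other interior nodes are unobserved. Here $D$ and its parents count as observed.

Suppose inductively that the algorithm has added only edges from chance nodes, and let it examine $D$. The relevant utility nodes are then children of $D$. A walk from one of them is blocked at $D$, so it must pass through a node that $D$ forecasts. If that node is a decision, it is unobserved, and the walk can continue to its current parents.

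A walk that descends to a utility node is stuck. So is one that descends to an unobserved decision, since all current children of that decision are utility nodes. No walk can descend to an observed decision, because by perfect recall its parents are observed too.

Hence the requisite parents of $D$ form the union of the sets $\pi_D(Y)$, where $Y$ ranges over the chance nodes that $D$ forecasts and the current parents of the decisions that $D$ forecasts. This preserves the inductive hypothesis. Iterating from the empty set of edges gives exactly the ends of derivations. $\square$

Since derivations are finite, an edge is retained at some horizon exactly when it has a derivation in $\mathcal G$. We call such an edge, or the corresponding pair, *retained*.

## 4 A Three-Agent Construction

### 4.1 Programs

A *program* is a list of positive fractions $a_1/b_1,\dots,a_J/b_J$ in lowest terms, together with an integer $\tau_0\ge1$. Its run is given by $\tau_{k+1}=\tau_k a_j/b_j$, where $j$ is the first index such that $b_j$ divides $\tau_k$. It halts if there is no such index. These programs simulate counter machines, so their halting problem is undecidable (Conway, 1987).

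We may assume that $a_j>4b_j$ for all $j$. Indeed, multiplying every numerator by one prime larger than $4\max_j b_j$ does not change which fractions are used. Put
$$M=\prod_j b_j,\qquad \Lambda=\max_j a_j/b_j .$$
For a residue $r$ modulo $M$, let $j(r)$ be the first index with $b_j\mid r$, if there is one.

The useful observation will travel from the present back to slice 0, and then forward until it catches up with the present. If it leaves in period $\tau_k$, it will return in period $\tau_{k+1}$.

### 4.2 The Template

We use a finite set of *states*. Each state $q$ has a *speed* and a successor $q^+$.

| States | Successor | Speed |
|---|---|---|
| $S_0,\dots,S_{\tau_0-1}$ | the next one; after the last, $L_0$ | $1$ |
| $L_r$, for $r$ modulo $M$ | $L_{r+1}$ | $-1$ |
| $F_{j,u}$, for $1\le u\le a_j-2b_j$ | $F_{j,u+1}$, cyclically in $u$ | $2$ for the last $2b_j$ values of $u$; otherwise $1$ |
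| $Z$ (marker) and $K$ (clock) | itself | $1$ |

The states other than $Z$ and $K$ are *head states*. Since $a_j>4b_j$, each $F_{j,1}$ has speed 1. A subset of the head states is designated as *marking*. Except in Theorem 5.5, all head states are marking.

**Signals.** For each state $q$ and slice $i$ there are chance nodes $A^q_i,B^q_i,C^q_i$, called the *signals* of agents 1, 2 and 3 respectively. If $q$ has speed 2, there are two more signals, $E^q_i$ for agent 2 and $H^q_i$ for agent 3, and an edge $B^q_i\to E^q_i$.

An agent observes his signals from slice $i$ in period $i$ and ever after, with one exception. If $q$ has speed 2, then $B^q_i$ is observed only from period $i+1$ on.

**Arcs and coins.** We next list *arcs* between signals, written $\leadsto$. Arcs are not edges of the skeleton. Each arc stands for an unobserved parentless chance node, its *coin*, whose children are the two ends of the arc. The coin lies in the earlier of their slices. Each of the following arcs is present whenever both its ends have nonnegative indices:

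$$
\begin{array}{ll}
q\text{ of speed }1: & A^q_i\leadsto B^q_i\leadsto C^q_i\leadsto A^{q^+}_{i+1},\\[2pt]
q\text{ of speed }-1: & A^q_i\leadsto B^q_{i-1}\leadsto C^q_{i-1}\leadsto A^{q^+}_{i-1},\\[2pt]
q\text{ of speed }2: & A^q_i\leadsto B^q_{i+1}\leadsto C^q_{i+2}\leadsto A^{q^+}_{i+2}\quad\text{and}\quad E^q_i\leadsto H^q_i\leadsto A^{L_0}_{i+1},\\[2pt]
q\text{ marking}: & A^q_i\leadsto B^Z_i .
\end{array}
$$

In addition, whenever $j(r)$ is defined there is an arc
$$A^{L_r}_0\leadsto B^{F_{j(r),1}}_0,$$
whose coin is an initial node. Every arc leads from a signal of one agent to a signal of the next, in cyclic order.

**Decisions and utilities.** In period $t$, agent $a\in\{1,2,3\}$ makes decision $D_{3t+a}$. He observes his own earlier decisions and his signals as described above. The owner of $D_m$ has a utility node $U_m$ with parents $D_m$ and $D_{m-1}$. For $U_1$, two initial coins called *seeds* take the place of $D_0$. One seed is also a parent of $A^{S_0}_0$, and the other is a parent of $A^K_0$.

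All chance and decision nodes are binary. This is a forecasting template, and it is computable from the program.

### 4.3 The Retained Edges

Let $O_m=\mathit{Obs}(D_m)$, and let $P_m$ be the set of retained parents of $D_m$. We call the owner of $D_m$ the *mover*.

Group the signals into *blocks*. For $q$ of speed 2, the pair $\{B^q_i,E^q_i\}$ is a block. Every other signal is a block by itself. Distinct blocks are joined only through coins, and distinct blocks of one agent share no coin.

**Lemma 4.1.** *Let $s$ be a signal of the agent preceding the mover. Let $T$ contain the targets of the arcs leaving $s$ and, if $s=E^q_i$, the target of the arc leaving $B^q_i$. Then*
$$\pi_{D_m}(s)=(T\cap O_m)\ \cup\ \{E^q_i\in O_m : B^q_i\in T\setminus O_m\}.$$

*Proof.* The block of $s$ is unobserved, so a walk from $s$ can leave it exactly through the coins that are ancestors of $s$. A walk that enters a block from a coin is descending, and can leave the block only after an observed collider. Entering a block that does not belong to the mover is therefore a dead end.

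So a walk ending in $O_m$ must cross the coin of an outgoing arc to a node of $T$. It cannot usefully go on to another block, since all neighboring blocks belong to other agents. If the node of $T$ is observed, the walk cannot descend from it. If it is unobserved, the walk must descend, which is possible only along $B^q_i\to E^q_i$. $\square$

The same argument applied to the seeds gives $P_1=\{A^{S_0}_0,A^K_0\}$. By Lemma 3.3,
$$P_m=\bigcup_{s\in P_{m-1}}\pi_{D_m}(s).$$
The walks needed here use no slice later than that of $D_m$, so $P_m$ is the same at every horizon containing $D_m$.

We say that there is a *token* $(q,i)$ in period $t$ if $A^q_i\in P_{3t+1}$. Its lag is $t-i$. Three applications of Lemma 4.1 give its fate in period $t+1$:

- A token of speed 1 becomes $(q^+,i+1)$.
- A token $(L_r,i)$ with $i\ge1$ becomes $(L_{r+1},i-1)$.
- A token $(L_r,0)$ moves as $(F_{j(r),1},0)$ would. It disappears if $j(r)$ is undefined.
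- A token of speed 2 and lag at least 2 becomes $(q^+,i+2)$.
- A token of speed 2 and lag 1 finds $B^q_t$ not yet observed. It passes through $E^q_t$ and $H^q_t$, and becomes $(L_0,t+1)$. The arc from $B^q_t$ contributes nothing, since $C^q_{t+1}$ is not yet observed.
- A token in a marking state also creates the token $(Z,i+1)$.

Thus there is always a clock token $(K,t)$. There is at most one token in a head state, which we call the *head*. A marker keeps forever the lag that the head had when creating it. The next proof shows that a token of speed 2 never has lag 0, so the list covers every case that occurs.

**Lemma 4.2.** *For each value $\tau_k$ of the run, the head is $(L_0,\tau_k)$ in period $\tau_k$, and reaches slice 0 in period $2\tau_k$. If the run halts at $\tau_k$, the head then disappears. Otherwise it passes through every lag $2\tau_k,\dots,1$ in the states $F_{j,u}$ of the fraction used, and returns to lag 0 in period $\tau_{k+1}$.*

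*Proof.* The states $S_u$ bring the head to $(L_0,\tau_0)$ in period $\tau_0$. From $(L_0,\tau_k)$, it reaches $(L_r,0)$ after $\tau_k$ periods, where $r=\tau_k\bmod M$. Its lag is then $2\tau_k$.

If $j=j(r)$ is defined, the head cycles through the states $F_{j,u}$. Each cycle lasts $a_j-2b_j$ periods. The lag falls by one in each of the last $2b_j$ of these, and is otherwise unchanged. So the lag first reaches 0 at the end of cycle number $\tau_k/b_j$. This is in period
$$2\tau_k+(a_j-2b_j)\tau_k/b_j=\tau_{k+1},$$
and the last move puts the head in state $L_0$. $\square$

We record three further consequences of the list of moves.

- **(R1)** $P_m$ contains at most one signal from each block. If it contains $E^q_i$, then $B^q_i\notin O_m$.
- **(R2)** For $m\ge2$, the blocks meeting $P_m$ are exactly those entered by arcs leaving members of $P_{m-1}$. For $m=1$, the seeds play the role of the coins of these arcs.
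- **(R3)** If $E^q_i\in P_{m-1}$, then the arc leaving $B^q_i$ ends at a signal outside $O_m$.

## 5 Properties of the Construction

### 5.1 Equilibria

So far we have only described a graph. We now show that equilibria can be forced to follow it.

**Lemma 5.1.** *In any parameterization of $\mathcal G_n$, a strategy profile is an equilibrium if and only if each $D_m$ almost surely takes a value $d$ maximizing $\mathbb E[U_m(d,D_{m-1})\mid O_m]$. Moreover, some equilibrium considers only $P_m$ at each $D_m$.*

*Proof.* Fix the strategies of two agents. The remaining agent's actions affect neither the chance nodes nor their decisions. Each of his decisions $D_m$ is a function of $O_m$ and his private randomization, which is independent of those variables. Thus
$$\mathbb E[U_m]\le \mathbb E\Big[\max_d \mathbb E[U_m(d,D_{m-1})\mid O_m]\Big],$$
with equality exactly under the stated condition. He can attain all these bounds at once, which proves the first claim.

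For the second, choose maximizing rules in the order $m=1,2,\dots$. If $D_{m-1}$ depends only on $P_{m-1}$, then by d-separation its distribution given $O_m$ depends only on $P_m$. $\square$

In the next two proofs, $D_0$ denotes the product of the seeds.

### 5.2 Every Retained Edge Is Needed

**Proposition 5.2.** *For any set of marking states, there is a parameterization of $\mathcal G$ such that, at every horizon, every equilibrium considers all of $P_m$ at each $D_m$.*

*Proof.* Use the values 0 and 1. Make the coins fair, and make each signal the product of its parents. Set $U_m=D_m(D_{m-1}-\theta_m)$. We choose the thresholds $\theta_m$ inductively so that, in every equilibrium,
$$D_m=\prod_{s\in P_m}s\qquad\text{almost surely.}\tag{1}$$

By induction, $D_{m-1}$ is the product of a set $W$ of coins, namely the seeds or the coin ancestors of $P_{m-1}$. The mover's blocks are independent. By (R2) and (R3), those having both an observed member and a coin in $W$ are exactly the blocks meeting $P_m$. If both $B^q_i$ and $E^q_i$ are observed, then $E^q_i$ adds nothing about $W$, since its own coin is not in $W$.

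For $s\in P_m$, let $W_s\ne\emptyset$ be the set of coins of $W$ that are ancestors of $s$. For some constant $\kappa>0$,
$$\Pr(D_{m-1}=1\mid O_m)=\kappa\prod_{s\in P_m}\Pr(\text{all coins of }W_s\text{ are }1\mid s).$$
Each factor equals 1 when $s=1$, and is less than 1 when $s=0$. Choose $\theta_m$ strictly between $\kappa$ and the next largest value of this expression. Lemma 5.1 then gives (1).

Now fix $s\in P_m$. Consider the outcome in which the coin ancestors of $P_m$ are 1 and all other coins are 0. Obtain a second outcome by changing one coin parent of $s$ to 0. Both outcomes have positive probability.

Among the mover's signals, only $s$ changes. In particular, if $s=B^q_i$ has a child $E^q_i$, that child is 0 in both outcomes. All the mover's earlier decisions are also 0 in both, because by (1) each has an earlier clock signal as a factor. So the two outcomes agree on every parent of $D_m$ except $s$, yet they give different values of $D_m$. The rule must consider $s$. $\square$

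### 5.3 Summaries Do Not Help

The thresholds above vary with time. Also, a rule that considers many observations might still be computed from a short running summary. A second parameterization addresses both points.

A strategy *uses at most $b$ bits after period $t$* if its later rules depend on the agent's observations and actions up to period $t$ only through one function with at most $2^b$ values.

**Proposition 5.3.** *Let all head states be marking. There is a stationary parameterization, in which $U_m$ is 1 if $D_m=D_{m-1}$ and 0 otherwise, with the following property. If $\tau_{k+1}$ is defined and $n\ge\tau_{k+1}+\tau_k$, then in every equilibrium of $\mathcal G_n$ agent 1 needs at least $\tau_k$ bits after period $\tau_{k+1}$.*

*Proof.* Use the values $\pm1$ and fair coins. Write $\chi_R$ for the product of a set $R$ of variables. For a signal $s$, let $\mathit{out}(s)$ be the set of coins of arcs leaving $s$, which is nonempty. Let $\mathit{in}(s)$ be the set of its other parents. Form the list consisting of $\mathit{out}(s)$ and all nonempty subsets of $\mathit{in}(s)$, and let $\lambda_s$ be its length. The signal draws $R$ uniformly from this list and takes the value $\chi_R$. This rule is the same in all slices after slice 0.

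The parents of each signal are independent and uniform, and the listed sets are distinct and nonempty. Hence $s$ is uniform, and
$$\mathbb E[\chi_R\mid s]=s/\lambda_s\quad\text{for each listed }R.\tag{2}$$
For a block $\{B,E\}$, the signal $E$ is independent of the parents of $B$ given $B$. So for each $R$ listed for $B$,
$$\mathbb E[\chi_R\mid B,E]=B/\lambda_B,\qquad \mathbb E[\chi_R\mid E]=E/(\lambda_B\lambda_E).\tag{3}$$

We claim that $\mathbb E[\chi_{P_{m-1}}\mid O_m]$ is a positive multiple of $\chi_{P_m}$. Condition on the sets drawn by the members of $P_{m-1}$. These draws are independent of $O_m$.

Suppose some member $s$ draws a subset of $\mathit{in}(s)$. Then its value is uniform, and independent of $O_m$ and the other members jointly. When $s$ is not of the form $E^q_i$, this holds by (R1) and because its incoming arcs come from the third agent. When $s=E^q_i$, its value is $B^q_i$, and we also use (R3). Such draws therefore contribute zero.

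In the remaining case, $\chi_{P_{m-1}}$ is the product of all the outgoing coins. Group these by the block they enter. The blocks are independent, so (R1), (R2), (2) and (3) give a positive multiple of $\chi_{P_m}$. This proves the claim. The same calculation applies to the seeds when $m=1$. By Lemma 5.1 and induction, $D_m=\chi_{P_m}$ almost surely in every equilibrium.

Put $t=\tau_{k+1}$ and $\ell=\tau_k$. By Lemma 4.2, in each period $t+v$ with $1\le v\le\ell$, the marker lags are exactly $0,\dots,2\ell$. Agent 1's action in that period is the product of a head signal, a clock signal, and
$$A^Z_{t+v-2\ell}\cdots A^Z_{t+v}.$$
Vary the $\ell$ signals $A^Z_{t-2\ell+1},\dots,A^Z_{t-\ell}$, and fix all his other signals. His signals are independent and uniform, so each assignment has positive probability. His $\ell$ actions after period $t$ determine every suffix product of the varied signals, and hence the signals themselves. The $2^\ell$ resulting histories up to period $t$ must therefore have different summaries. $\square$

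### 5.4 Undecidability

**Theorem 5.4.** *From a program, one can compute a forecasting template with three agents and binary variables such that the following hold.*

1. *If the program halts with last value $\tau$, the depth is exactly $2\tau$. For every horizon and parameterization, some equilibrium considers only observations of lag at most $2\tau$.*
2. *If it does not halt, the depth is infinite. For some parameterization, every equilibrium of $\mathcal G_n$ has a table of size $2^{\Omega(n)}$. For some stationary parameterization, every equilibrium of $\mathcal G_n$ needs $\Omega(n)$ bits after some period.*

*The implied constants depend on the program. Consequently, finiteness of the depth is undecidable for these templates, and no computable function of the template bounds the depth whenever it is finite.*

*Proof.* If the run halts, the greatest lag of a token is $2\tau$ by Lemma 4.2. A signal retained for agent 2 or 3 has lag at most that of the token before or after the corresponding move. So the depth is $2\tau$, and Lemma 5.1 supplies the equilibrium.

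If the run is infinite and $n$ is large, choose $k$ with $\tau_{k+2}\le n<\tau_{k+3}$. Then $\tau_k>n/\Lambda^3$ and $n\ge\tau_{k+1}+\tau_k$. In period $\tau_{k+1}$ there are $2\tau_k+1$ markers. Propositions 5.2 and 5.3 give the two lower bounds.

A test for finite depth would thus decide halting. So would a computable bound: the values $\tau_k$ increase, so we could run the program until it halts or exceeds the bound. $\square$

The size of the tables is governed by the width, and that question is harder still.

**Theorem 5.5.** *Finiteness of the width is $\Sigma^0_2$-complete for forecasting templates with three agents and binary variables. In particular, neither the templates of finite width nor those of infinite width are recursively enumerable.*

*Proof.* Finite width says that there is a bound that holds for every $n$, and $\mathcal G_n^{\min}$ is computable. This gives membership.

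Deciding whether a machine enumerates a finite set is $\Sigma^0_2$-complete (Soare, 1987). A counter machine can carry out the enumeration and execute one designated increment instruction for each new element. In Conway's simulation, this instruction corresponds to one fraction $a_j/b_j$. Let only the states $F_{j,u}$ of that fraction be marking.

By Lemma 4.2, a use of the fraction at value $\tau_k$ creates markers at exactly the lags $1,\dots,2\tau_k$. Apart from markers, each $P_m$ has at most two elements. So the width is finite exactly when the fraction is used finitely often. $\square$

## 6 Two Agents

We now show that the third agent is necessary for the undecidability of finite depth. Let a forecasting template have $N$ types, and let $w\ge1$ bound the delays $\delta$ in its rules. Put
$$c=Nw,\qquad Q=2N^2,\qquad \ell_0=(Q+1)w .$$

**Theorem 6.1.** *A forecasting template with at most two agents has finite depth if and only if only finitely many retained edges have lag greater than $2\ell_0$. Whether this holds is decidable.*

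Call a chance node *visible* to an agent if some node of its type is a parent of one of his decisions. Initial nodes are not visible. Perfect recall gives:

$(*)$ If $(D,Y)$ has lag greater than $w$, then $Y\in\mathit{Obs}(D)$ exactly when $Y$ is visible to $D$'s owner.

A *trek* is a walk among chance nodes with no collider. It ascends and then descends, and either part may be empty.

**Lemma 6.2.** *A trek from $Y$ to a node visible to an agent can be replaced by another such trek, with the same ascending part, that lies in slices at most $t(Y)+c$.*

*Proof.* The ascending part lies in slices at most $t(Y)$. If a type occurs twice in the descending part, delete the portion between the occurrences and translate the remainder back. This preserves the type of the last node. After repeating this, at most $N$ descending edges remain. $\square$

The next lemma captures the two-agent behavior in Example 1.1. It is the only place where we use the number of agents.

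**Lemma 6.3.** *Suppose there are at most two agents and the depth is finite. If a pair $(D_j,X_j)$ of a derivation has lag greater than $\ell_0$, then $t(D_k)\le t(D_j)+c$ for all $k>j$.*

*Proof.* Suppose not. The decisions $D_j$ and $D_{j+1}$ have different owners. Cut the walk from $X_j$ to $X_{j+1}$ at its first node in $\mathit{Obs}(D_{j+1})$, and apply Lemma 6.2. This gives a trek $\gamma$ from $X_j$ that lies in slices at most $t(X_j)+c$. One end is visible to the first agent, and the other end is visible to the second.

The forecast relation between decisions is invariant under translation. It is described by a finite directed graph on decision types, whose edge weights are changes of slice in $[-w,w]$. From the type of $D_j$ there is a walk of weight greater than $Nw$, so a simple cycle of positive weight is reachable.

Follow a shortest path to this cycle and then repeat the cycle. We obtain decisions $D_j=D'_0,D'_1,\dots$, each forecasting the one before. Their slices tend to infinity and never fall below $t(D_j)-c$. Each has lag greater than $\ell_0-2c\ge w$ to every node of $\gamma$.

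Suppose $D'_i$ has a retained parent $Y$ on $\gamma$, as $D'_0$ does. Walk along $\gamma$ from $Y$ toward the end visible to the owner of $D'_{i+1}$. By $(*)$, we meet a node of $\mathit{Obs}(D'_{i+1})$. The first such node lies in $\pi_{D'_{i+1}}(Y)$, so it is a retained parent of $D'_{i+1}$. Thus every $D'_i$ has a retained parent on the fixed trek $\gamma$, contradicting finite depth. $\square$

**Lemma 6.4.** *Suppose the depth is $d<\infty$. If $Y$ lies on the $D$-walk used at some step of a derivation, then $(D,Y)$ has lag at most $d+w+c$.*

*Proof.* If $Y\in\mathit{Obs}(D)$, then $(D,Y)$ is retained. Otherwise the walk continues from $Y$ by a trek to its next observed node. Suppose the lag of $(D,Y)$ exceeds $d+w+c$, and shorten this trek by Lemma 6.2. All its nodes then have lag greater than $d+w$, so by $(*)$ its last node is observed. Its first observed node is a retained parent of $D$ with lag greater than $d$, a contradiction. $\square$

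*Proof of Theorem 6.1.* If only finitely many retained edges have lag greater than $2\ell_0$, the depth is finite. For the converse, suppose that the depth is $d<\infty$ and that there are infinitely many such edges. Take a derivation whose last pair has lag greater than $2\ell_0$, with its decision in an arbitrarily late slice $T$.

Let $j$ be the last index at which the lag is at most $\ell_0$, or 0 if there is none. By Lemma 6.3, all decisions after $D_j$ lie in slices at least $T-c$. By Lemma 6.4, their walks lie in slices at least $T-2c-d-w$.

Expand this final part of the derivation into *configurations*. A configuration records the current decision, the current node of its walk, and whether that node was entered from a parent or a child. The start of a walk counts as entry from a child. A move either follows one edge or passes to the next decision, and changes the lag by at most $w$. The first configuration has lag at most $\ell_0+w$.

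The *mode* of a configuration consists of its two types and its direction of entry, so there are at most $Q$ modes. By $(*)$, the legal moves depend only on the mode, as long as lags exceed $w$ and slice 0 is not approached.

Take the longest final run of configurations whose lags all exceed $\ell_0$. It begins with lag at most $\ell_0+w$ and ends with lag greater than $2\ell_0$, so it gains more than $Qw$. Decompose its walk through the modes into a simple path and simple cycles. One of the cycles has positive gain, and it has at most $Q$ moves.

Insert $d$ copies of that cycle at an occurrence of one of its modes, and translate the remainder of the run accordingly. All lags stay above $\ell_0-Qw=w$. Slices fall by at most $dQw$, which is harmless for large $T$. We obtain a derivation whose last lag exceeds $d$, a contradiction. This proves the first claim.

For decidability, let $\mathcal E_b$ be the set of pairs of lag greater than $b$ that end a derivation whose other pairs all have lag at most $b$. The depth is at most $b$ exactly when $\mathcal E_b$ is empty.

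The set of slices of the decisions in $\mathcal E_b$ is effectively definable in the monadic second-order theory of $(\mathbb N,<)$. Indeed, a node is a slice number with one of finitely many labels, and the edges and observations are definable from $<$. The relation $X\in\pi_D(Y)$ is a reachability statement with $D$ held fixed, so it is definable by quantifying over sets. A pair with lag between 0 and $b$ is also a slice number with one of finitely many labels, so reachability through such pairs is definable too. This theory is decidable (Büchi, 1962). We can therefore test whether $\mathcal E_b$ is empty or finite, and in the finite case find its last slice.

If $\mathcal E_{2\ell_0}$ is empty, the depth is finite. If it is infinite, the depth is infinite by the first claim. Otherwise let $T$ be the last slice of a decision in it. Every derivation ending with lag greater than $2\ell_0$ passes through $\mathcal E_{2\ell_0}$. If the depth is finite, then by Lemma 6.3 such a derivation ends in a slice at most $T+c$, and so with lag at most $T+c$. Hence the depth is finite exactly when $\mathcal E_b$ is empty for $b=\max(2\ell_0,T+c)$. $\square$

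## 7 Discussion and Conclusions

At each horizon, the edge addition algorithm runs in polynomial time. The Road example suggests that one could also inspect the repeated slice and predict the savings at all horizons. With three agents this is impossible, even with perfect recall and actions that nobody else observes. With two agents under the forecasting conditions, bounded look-back can be recognized.

The obstacle is not specific to this algorithm. Suppose that a method keeps at least one equilibrium for every parameterization, and achieves bounded memory whenever edge addition has finite depth. By Theorem 5.4, it achieves bounded memory for all parameterizations of one of our templates exactly when the program halts. This holds even if the method uses the numerical parameters, or replaces observations by arbitrary summaries.

Two questions remain open. Our lower bounds concern exact equilibria, and the incentives in Section 5 become very small as markers accumulate, so the proofs do not cover approximate equilibria with a fixed tolerance. Also, Theorem 6.1 relies on the forecasting conditions. We do not know whether finite depth is decidable for two agents with perfect recall who can observe each other's actions.
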